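# SCALAR LABELS THAT REPRODUCE VECTOR PATHS AT POLYNOMIAL COST AND FOLLOW REGULAR HOMOTOPY PATHS IN ASYMPTOTICALLY FEWEST PIVOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two scalar labelings of the Freudenthal triangulation of $R^{n+1}$, $n\ge2$, are constructed. Each has $n+1$ labels, requires one function value per vertex, and is used with ordinary complementary pivoting. The first, on a polynomially finer grid, reproduces step by step the path of any vector labeling with $B$-bit integer entries, at a cost per step polynomial in $n$ and $B$. The second is randomized. On a polynomially fine grid it follows any regular $C^3$ homotopy path, with high probability, in asymptotically as few pivots as any method on that grid, vector or scalar, and with $O(n)$ operations per pivot. For the homotopy $tf(x)+(1-t)x$ and $n\ge3$ the extra dimension can also be removed.

## 1. INTRODUCTION

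Simplicial algorithms for solving $n$ equations in $n$ unknowns have been developed along two lines. In the first, which goes back to Scarf [15], each vertex of a triangulation receives one of $n+1$ integers, and a pivot drops the vertex whose label has been duplicated. In the second, due to Eaves [5] and Merrill [13], each vertex receives a vector, and the vertex to be dropped is found by pivoting on a linear system. A vector pivot ordinarily takes on the order of $n^2$ operations. In return the path is the zero set of a piecewise linear homotopy, and point-to-set maps can be treated. Both approaches are described in [1].

A scalar labeling can always be written as a vector labeling. Garcia and Gould [6] raised the converse question. For the homotopy $tf(x)+(1-t)x$ they found a scalar labeling whose path, under nondegeneracy assumptions, has the same limit as the vector path when the grid size tends to zero, and they anticipated computational savings. A common limit, however, gives no bound on the number of pivots. Their later paper [7] states that the relative efficiency of the two approaches is unresolved.

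This paper answers both questions for the Freudenthal triangulation and $n\ge2$, when the labeling rule may be chosen freely. We keep the two features which make scalar labels attractive: the pivoting rule is the ordinary one, and a label depends only on the position of the vertex and on a single function value. The principal results are as follows.

(a) *Exact equivalence* (Theorem 2). For each $n$ and $B$ there is one scalar rule which reproduces the lexicographic path of every vector labeling with $B$-bit integer entries. It uses a grid finer by a factor $(nB)^{O(1)}$, and $(nB)^{O(1)}$ scalar pivots for each vector pivot. The label of a vertex depends on the vector label at the nearest vertex of the original grid. Neither continuity nor nondegeneracy is assumed.

(b) *Fewest pivots* (Theorem 3). For each $n$ and each small grid size $\varepsilon$ there is a random rule of the classical form $\ell(v)=\Phi(v,H(v))$ with the following property. If $\gamma$ is a regular zero curve of a $C^3$ homotopy $H$, then with high probability the scalar path follows $\gamma$ in at most $(I(\gamma)+o(1))/\varepsilon$ pivots, where $I(\gamma)$ is an explicit length. Every sequence of adjacent simplices converging to $\gamma$ needs $(I(\gamma)-o(1))/\varepsilon$ pivots. These estimates apply once $1/\varepsilon$ exceeds a fixed polynomial in the dimension and the regularity bounds.

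Thus no lower bound valid for all such rules can separate scalar labels from vector labels, even by a constant factor in the setting of (b). The rules are elaborate, and we make no claim that they are practical.

The method is to make the complementary path carry out a reversible computation, whose memory is the position of the current simplex inside a cell of a coarser grid. Computations have been embedded in Brouwer and Sperner instances before, in order to prove hardness; see Hirsch, Papadimitriou and Vavasis [10], Papadimitriou [14], Chen, Deng and Teng [3], and Goldberg, Papadimitriou and Savani [8]. In those works the instance is designed along with the labels. Here the function is given, each label sees one of its values, and the number of pivots must be controlled to first order. We also use Bennett's method of erasing intermediate results [2], the computation of determinants from traces [4], and the exactly reversible integer form of the Verlet recursion [12]. A different way to avoid the extra dimension is the variable dimension method of van der Laan and Talman [11].

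## 2. THE TRIANGULATION AND THE PIVOTING RULE

Let $d\ge3$. For a homotopy in $n$ unknowns, $d=n+1$. Let $e^i$ be the $i$th unit vector of $R^d$, let $e$ be the vector of ones, and let $|x|$ be the Euclidean norm. All constants implied by $O(\cdot)$ are absolute.

Put $x_0=0$. The hyperplanes on which $x_i-x_j$ equals an integer, $0\le i<j\le d$, are termed *walls*. They cut $R^d$ into the simplices of the Freudenthal triangulation $K$. A simplex has vertices
$$y^0=z,\qquad y^i=y^{i-1}+e^{\pi(i)}\quad(i=1,\dots,d),\tag{1}$$
where $z\in Z^d$ and $\pi$ is a permutation. Its diameter is $\sqrt d$. Define
$$\|x\|=\sum_{0\le i<j\le d}|x_i-x_j| .$$
This is the directional density of $K$ in the sense of Todd [16]. If $x$ and $y$ lie on no wall, the number of walls separating them differs from $\|x-y\|$ by at most $d^2$.

A *chain* is a sequence of $d$-simplices in which consecutive members meet in a facet. Three standard facts will be used.

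(K1) A shortest chain between two simplices crosses each wall separating them once, and crosses no other wall.

(K2) The union of the simplices containing a vertex $v$ is $\{x:|(x-v)_i-(x-v)_j|\le1\text{ for all }i,j\}$. Hence a chain which leaves this set and returns to it crosses some wall twice in between.

(K3) Identify $R^d$ with the vectors $(x_0,\dots,x_d)$ modulo constant vectors. The exchange of two coordinates is then a linear automorphism of $K$ which reverses orientation.

Given a scalar labeling $\ell:Z^d\to\{1,\dots,d\}$, a facet is *complete* if it carries all $d$ labels. A simplex with a complete facet has exactly two. A complete facet and a direction of crossing therefore determine a chain, the *scalar path*, each step of which is a *pivot*.

Let $v^i$ be the vertex labeled $i$ in a directed complete facet, and let $w$ be the remaining vertex of the simplex being entered. The *orientation* of the facet is the sign of $\det(v^2-v^1,\dots,v^d-v^1,w-v^1)$. It is constant along a scalar path. Indeed, exchanging $w$ with the dropped vertex changes the sign, and passing to the other side of the new facet changes it back.

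Call a chain *simple* if, for every vertex, the members containing that vertex are consecutive. By (K1) and (K2), shortest chains are simple.

**Lemma 1.** Let $F_0,\dots,F_N$ be the facets crossed by a simple chain. A complete labeling of any one of them extends uniquely to a labeling of their vertices under which all are complete. The scalar path from $F_0$ then follows the chain to $F_N$.

**Proof.** The facet $F_j$ arises from $F_{j-1}$ by replacing one vertex. Since the chain is simple, the new vertex has not occurred before. It can and must receive the label of the vertex it replaces. The same argument applies in the reverse direction. #

## 3. THE DETOUR AND THE SWITCH

Two local constructions are needed. The first corrects the order in which the labels arrive at the end of a chain.

**Lemma 2.** Consider the chain traversed by a line parallel to $e$ which lies in no wall, with labels propagated as in Lemma 1. Any even permutation of the subsequent labels can be produced by altering a stretch of $5d^2$ simplices. The altered chain is simple, is longer by at most $2d$, and lies within $2\sqrt d$ of the line.

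**Proof.** The chain has the form $S_k=\{v^k,\dots,v^{k+d}\}$, where $v^{k+d}=v^k+e$. The label of $v^j$ depends only on $j$ modulo $d$. Fix a residue $a$, and for each $j\equiv a$ replace $v^j$ by $v^{j-1}+v^{j+1}-v^j$. This gives a parallel chain $S'_k$. The simplices $S_k$ and $S'_k$ share a facet when $k\not\equiv a$.

Choose $k$ and $m$ so that $a,k,m$ are distinct modulo $d$ and $d<m-k\le2d$. Take the detour
$$\dots,S_k,\ S'_k,\ S'_{k+1},\dots,S'_m,\ S_m,\dots$$
A vertex with index $j$ occurs only in simplices with indices from $j-d$ to $j$. Since $m-k>d$, the new chain is simple.

In $S_k$ the entering vertex $v^{k+d}$ now receives the label of residue $a$. In $S'_k$ the entering vertex, of residue $a$, receives the label of $v^k$. Thus residues $a$ and $k$ exchange labels. On the return, residues $a$ and $m$ exchange labels. Any 3-cycle can be obtained in this way, at the cost of two additional simplices.

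An even permutation is a product of at most $d$ such cycles. Start each detour more than $d$ indices after the preceding one ends. Each then needs at most $5d$ indices, and the chain remains simple. #

The second construction lets the label of one vertex exchange two paths. Let
$$\sigma=\{x:0\le x_1\le\dots\le x_d\le1\},$$
and let $v,v',v''$ be its vertices opposite the walls $x_1=x_2$, $x_0=x_1$, $x_2=x_3$, respectively. Let $\rho$ exchange $x_0$ and $x_1$, and let $\rho'$ exchange $x_2$ and $x_3$. The group $\Omega=\{1,\rho,\rho',\rho\rho'\}$ fixes $v$. Each of its orbits meets the quadrant
$$Q=\{x:x_1\ge x_0,\ x_3\ge x_2\}$$
exactly once.

Put $g=e^1+e^3$. The wall $x_1=x_2$ separates $\sigma$ from $\sigma+g$. Let $\Gamma$ be a shortest chain from $\sigma$ to $\sigma+g$ which crosses that wall first. By (K1) it lies in $Q$.

Label the facet $F$ of $\sigma$ opposite $v$ completely, with $\ell(v')=1$ and $\ell(v'')=2$. Propagate the labels along $\Gamma$, and set $\ell(\omega y)=\ell(y)$ for $\omega\in\Omega$. This is consistent because each orbit meets $Q$ once. The vertex $v$ remains unlabeled.

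The four chains $\omega\Gamma$ form a *switch* with *control vertex* $v$. The chains $\Gamma$ and $\rho\rho'\Gamma$, directed toward $v$, are its *inputs* $0$ and $1$. The chains $\rho\Gamma$ and $\rho'\Gamma$, directed away from $v$, are its *outputs* $0$ and $1$. Addition modulo 2 is denoted by $\oplus$.

**Lemma 3.** If $\ell(v)=1+\beta$ with $\beta\in\{0,1\}$, the path entering by input $b$ leaves by output $b\oplus\beta$. All inputs and outputs have the same orientation.

**Proof.** Suppose the path enters $\omega\sigma$ through $\omega F$. If $\ell(v)=1$, it drops $\omega v'$ and enters $\omega\rho\sigma$. The new vertex has label 1, so $v$ is dropped and the path leaves along $\omega\rho\Gamma$. If $\ell(v)=2$, it leaves in the same way along $\omega\rho'\Gamma$. This proves the first assertion.

If $F$, directed away from $v$, has orientation $o$, then $\omega F$, so directed, has orientation $(\det\omega)o$. The inputs and outputs therefore all have orientation $-o$. #

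## 4. THE LABELING OF A MACHINE

Let $U=\{0,1\}^d\cup\{0,-1\}^d$.

**Definition 1.** A *machine of size* $P\ge d$ consists of

(i) a set $\mathcal M$ of at most $P^d$ *memories*, namely all bit strings of some fixed length;

(ii) a permutation $\varphi$ of $\mathcal M\times\{0,1\}$ which always changes the first component;

(iii) a map $u:\mathcal M\times\{0,1\}\to U$.

A *state* is a triple $(z,m,b)\in Z^d\times\mathcal M\times\{0,1\}$, and $z$ is its *site*. A *setting* is any function $\beta:Z^d\times\mathcal M\to\{0,1\}$. Under this setting the successor of $(z,m,b)$ is
$$\big(z+u(m,b'),\ \varphi(m,b')\big),\qquad b'=b\oplus\beta(z,m).$$

A machine may have exponentially many memories. The next theorem shows that each of its steps nevertheless needs only polynomially many pivots.

**Theorem 1.** For a machine of size $P$ there is an integer $R_0=P^{O(1)}$ with the following property. For every positive multiple $R$ of $R_0$ there exist

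- distinct vertices $v(z,m)$ with $|v(z,m)-Rz|_\infty<R/2$,
- a labeling of all other vertices of $K$ by $1,\dots,d$, and
- a directed complete facet $D(z,m,b)$ for each state, distinct for distinct states.

Let $\beta$ be any setting, and give $v(z,m)$ the label $1+\beta(z,m)$. Then the scalar path from the facet of a state reaches the facet of its successor in at most
$$R\|u\|+R/P\tag{2}$$
pivots, where $u$ is the change of site. Meanwhile it stays within $2R$ of $Rz$ in the maximum norm, and meets no vertex $v(z',m')$ other than $v(z,m)$.

**Proof.** Take a *node* for each pair $(z,m)$. If $\varphi(m,b')=(m',b'')$, a *wire* is to run from output $b'$ of $(z,m)$ to input $b''$ of $(z+u(m,b'),m')$. Since $\varphi$ is a permutation, every input receives exactly one wire. We draw the wires as curves and then convert them into chains.

*Step 1: a drawing without crossings.* Let $k=\lfloor d/3\rfloor$. Since $k\ge d/5$, for some $M=P^{O(1)}$, $M\ge100$, we can encode $m$ injectively by $a\in\{5,\dots,M\}^k$, and $(z\bmod2,m,b')$ injectively by $w\in\{1,\dots,M\}^k$. Write the first $3k$ coordinates in three blocks $(\xi,\eta,\zeta)$, and define
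$$p(w)=(w,3w,9w),\qquad p'(a)=(0,\mathbf 1,a),$$
any remaining coordinates being zero. Let $W>40M$ be an integer. Draw the wire as the polygon with vertices
$$Wz+p'(a),\quad Wz+p(w),\quad W(z+u)+p(w),\quad W(z+u)+p'(a'),$$
where $a'\ne a$ encodes $m'$. Its middle segment, a point when $u=0$, is termed *long*. The other two are *short*. We check that these polygons are simple and meet only at common nodes.

(a) Short segments at different sites are disjoint. At the point $(1-\lambda)p(w)+\lambda p'(a)$ we have
$$\eta-3\xi=\lambda\mathbf 1,\qquad\zeta-9\xi=\lambda a,\qquad\xi=(1-\lambda)w.\tag{3}$$
Hence distinct short segments at one site meet only in a common endpoint. A point $Wz+p(w)$ belongs to at most one wire with code $w$, because $w$ determines $u$ and the parity of the initial site.

(b) Consider long segments with codes $w\ne w'$, say $w_i\ne w'_i$. Project onto the coordinates $i,k+i,2k+i$. The two directions then lie in a plane spanned by two 0–1 vectors, whose cross product $\nu$ is a nonzero element of $\{0,\pm1\}^3$. An intersection would give
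$$(w_i-w'_i)(\nu_1+3\nu_2+9\nu_3)\equiv0\pmod W .$$
This is impossible, since the left side is nonzero and at most $13M$ in absolute value. The projected segments are in fact at least $1/\sqrt3$ apart. Long segments with the same code differ by a nonzero element of $2WZ^d$, and are also disjoint.

(c) An edge $[z,z+u]$ is at distance at least $1/2$, in the maximum norm, from every other lattice point. A long segment can therefore meet short segments only at its own two sites. At a point $p(w)+\mu u$ with $\eta_1\ne3\xi_1$, the ratio $(\zeta_1-9\xi_1)/(\eta_1-3\xi_1)$ is at most $9/2$. On a short segment with $\lambda>0$ this ratio is $a_1\ge5$, by (3). The case $\lambda=0$ is covered by (b).

We shall use the following separation estimate. Suppose two segments have integer endpoints and integer direction vectors with entries at most $N$ in absolute value. If they are disjoint, their distance is at least $1/(dN^2)$. Indeed, its square is a positive rational whose denominator is a Gram determinant of at most two direction vectors. The same bound holds for the sine of the angle between two nonparallel segments. A long segment has direction $u$, so in our drawing these bounds are $P^{-O(1)}$, independently of $W$.

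*Step 2: the nodes.* Magnify the drawing by an integer $P^{O(1)}$. Each node then has its own ball, of any prescribed polynomial radius, which meets only the four segments ending there. Cut these off at integer points inside the ball, well away from the center. Near the center put four *stubs*, running from the node along the vectors $\omega g$. Put there also two segments parallel to $e$, with integer endpoints, disjoint from each other and from everything else.

Join each incoming wire to its input stub. Join each output stub to one of the segments parallel to $e$, and the other end of that segment to the outgoing wire. Each join consists of two segments through an intermediate point. To create no intersection, that point need only avoid the line through the two ends, and the affine hull of either end with each existing segment in the ball. These are boundedly many flats of dimension at most two. Such a flat contains at most three of the points $(j,j^2,j^3,0,\dots,0)$, measured from the node, so some $j=O(1)$ will serve.

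Every wire now has a bounded number of segments. The separation estimate again gives bounds $P^{-O(1)}$.

*Step 3: smoothing.* Magnify again by a large integer $P^{O(1)}$, and translate a copy of the switch to each node. Move both ends of the stub in direction $\omega g$ by the barycenter of $\omega(\sigma+g)$, a vector of length at most $2\sqrt d$. The stub then starts at the barycenter of the outermost simplex of $\omega\Gamma$. Round every corner by a circular arc of radius $r=C_0d^6$, where $C_0$ is a large constant.

These changes move points by $P^{O(1)}$, independently of the last magnification. If that magnification is large enough, the following hold.

(A1) Points on different wires are more than $10d$ apart, unless they lie on stubs of one node. Only its own stubs come within $10d$ of a node.

(A2) Points on one wire at distance at most $10d$ are at most $20d$ apart along the wire.

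For (A2) it suffices to consider two segments joined by an arc. If the tangent turns through at most $2\pi/3$ between two points, the chord is at least half the arc length. Otherwise the chord is at least $r$. Both statements follow by projecting on the bisector of the two tangent directions.

Next translate each wire by its own vector $\lambda(1,2,\dots,d)$, where $0\le\lambda\le1/(4d^2)$. Its ends remain interior to the same simplices. We choose $\lambda$ so that

(A3) the wire meets no wall twice within arc length $20d$.

If (A3) fails, Rolle's theorem gives a critical value of some $x_i-x_j$ along the wire which is within $O(d^2/r)$ of an integer. There are $O(d^2)$ critical values in all. As $\lambda$ varies, each moves at speed at least 1 through an interval shorter than $1/2$. The excluded values of $\lambda$ thus have measure $O(d^4/r)$, which is less than $1/(4d^2)$ when $C_0$ is large.

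*Step 4: the chains.* List the simplices through whose interiors a wire passes. Where it crosses several walls at one point, insert a shortest chain; by (K1) its members contain that point. Add the output chain of the first switch at the beginning, and the input chain of the second at the end.

The resulting chain is simple. Away from the switches, two members with a common vertex meet the wire at points at most $2\sqrt d$ apart. By (A2) and (A3) no wall is crossed twice between them, and (K2) applies. Along $\omega\Gamma$ and its stub, read outward, every wall is crossed in the direction of $\omega g$, so (K2) applies there as well.

The simplices along a stub lie, relative to the node, in $\omega(Q+g)$. This set is disjoint from the other three quadrants. With (A1), it follows that different chains share only those vertices which they already share within a switch.

Propagate the labels of the output along the chain. By Lemma 3 and the constancy of orientation, they reach the last facet of the input in an order which differs from the required one by an even permutation. Correct this by Lemma 2, in the middle of the segment parallel to $e$. By (A1) and (A2) the new vertices belong to no other part of any chain. By the uniqueness in Lemma 1, the labels now agree with those of the switches at both ends. Give every unused vertex the label 1.

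Let $v(z,m)$ be the control vertex at node $(z,m)$, and let $D(z,m,b)$ be the last facet crossed by its input $b$. Lemmas 1 and 3 show that the scalar path passes from the facet of each state to that of its successor.

Finally, let $\Lambda=P^{O(1)}$ be the total magnification and put $R=\Lambda W$. The long segment accounts for at most $R\|u\|+d^2$ pivots. The rest of the chain accounts for $P^{O(1)}$ pivots and lies within $P^{O(1)}$ of $Rz$ or $R(z+u)$, independently of $W$. All the assertions therefore hold for $W\ge W_0$, where $W_0=P^{O(1)}$. Take $R_0=\Lambda W_0$. #

**Note.** Suppose $\varphi$, $\varphi^{-1}$ and $u$ are computable in time $P^{O(1)}$, as they will be below. The labels can then be computed in either of two ways.

(N1) *At an isolated vertex.* Make the choices above periodic with period $2R$. Take the magnifications so large that, on the scale of Step 1, every chain lies within $M^{-3}$ of its polygon. Near a short segment, (3) determines $a$ if $\lambda\ge1/2$, and determines $w$ if $\lambda\le1/2$. Near a long segment, (b) shows that each $w_i$ can be found by trying its $M$ values and the projected directions. This leaves polynomially many wires, which can be generated in full. The time is polynomial in $P$ and $R$.

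(N2) *In order along the path.* Generate each wire on reaching it. Apart from its long segment this takes $P^{O(1)}$ operations, independently of $R$. The long segment is traversed twice, the first time to find the permutation for Lemma 2. Each step finds the facet through which a line leaves a simplex (1), and takes $O(d)$ operations.

## 5. THE EXACT EQUIVALENCE

A machine will be described by a cyclic list of at least two *instructions*, with the instruction counter included in the memory. An instruction permutes the remaining memory together with the bit $b$, and may move the site by an element of $U$. The setting is zero except at designated instructions.

To *read* a data bit is to move to the site where it is held, add it to $b$ modulo 2 by means of the setting, and move back. Any sequence of reads and permutations can be undone by another such sequence of the same length.

A machine of polynomial size has too little memory to hold a basis matrix. The following lemma takes the place of the linear system.

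**Lemma 4.** Consider integer matrices of order at most $2n+1$ whose entries are given integer affine functions of some data bits. Let a bit $\psi$ be obtained from their determinants in a bounded number of stages. Each stage consists of multiplications, integer divisions, comparisons, negations, and conjunctions or disjunctions of any number of terms, performed in parallel. Let $N\ge n$ bound the number of matrices, data bits and operations, and the bit lengths of all coefficients.

Then $\psi$ can be added modulo 2 to a designated bit of memory by $N^{O(1)}$ reads and permutations. These use $O(n\log N)$ bits of working space. The working space and $b$ are zero before and after, and the instructions are computable in time $N^{O(1)}$.

**Proof.** Let $A$ be one of the matrices, of order $r$, and let $p$ be a prime with $r<p\le N^{O(1)}$. Take registers $x,y\in(Z/p)^r$ and $c_1,\dots,c_r\in Z/p$. The invertible map
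$$(x,y)\mapsto(Ax-y,\ x)\tag{4}$$
is carried out as follows. Negate $y$ and add the constant part of $A$ times $x$. For each data bit, read it into $b$, add to $y$ the product of $b$, its coefficient matrix and $x$, and read it again to clear $b$. Then exchange $x$ and $y$.

Starting from $(e^i,0)$, after $k$ applications of (4) we have $x=p_k(A)e^i$. Here $p_{-1}=0$, $p_0=1$ and $p_{k+1}(t)=tp_k(t)-p_{k-1}(t)$. Add $x_i$ to $c_k$ after the $k$th application, for $k=1,\dots,r$. Then undo the applications of (4) and clear $x$. After this has been done for every $i$, we have $c_k=\operatorname{tr}p_k(A)$.

Since $p_k$ is monic of degree $k$, these numbers determine $\operatorname{tr}A^k$ for $k\le r$. Since $p>r$, Newton's identities then determine $\det A$ modulo $p$. One instruction adds any desired bit of this residue to a target bit. Undoing the preceding instructions clears the working space.

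Each determinant has $N^{O(1)}$ bits, and is therefore determined by its residues modulo $N^{O(1)}$ such primes. We use the following theorem of Hesse, Allender and Barrington [9]: conversion from residues to binary, and integer division, are computed by uniform circuits of threshold gates having constant depth and polynomial size. The same is well known for the other operations listed. Hence $\psi$ is computed from the bits of the residues by such a circuit.

To add the value of a gate to a target bit, treat its inputs in turn. Compute the input recursively into a spare bit, add that bit to a counter, and compute the input again to clear the spare bit. Then add to the target the result of comparing the counter with the threshold, and undo the counting. Each level of the circuit multiplies the number of instructions by $N^{O(1)}$ and requires $O(\log N)$ further bits. As the depth is bounded, the lemma follows. #

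Now let $d=n+1$, and let $a:Z^d\to Z^n$ be a vector labeling. For a facet $F$, let $A_F$ be the matrix with columns $\binom{1}{a(y)}$, where $y$ runs over the vertices of $F$. The facet is *feasible* if $A_F$ is nonsingular and the rows of $A_F^{-1}$ are lexicographically positive. Every simplex has either no feasible facet or exactly two [1], [5]. A directed feasible facet thus determines the *vector path* $F_0,S_0,F_1,S_1,\dots$, in which $F_k$ and $F_{k+1}$ are the feasible facets of $S_k$.

**Theorem 2.** Let $n\ge2$ and $B\ge1$. There exist an integer $R=(nB)^{O(1)}$, a rule $\Phi$ with values in $\{1,\dots,n+1\}$ which is computable in polynomial time, and distinct directed facets $D(S,F)$, one for each simplex $S$ of $K$ and facet $F$ of $S$, with the following property.

Let $a$ be any vector labeling whose entries are integers of absolute value less than $2^B$. Put
$$\ell(v)=\Phi\big(v,\ a([v/R])\big),$$
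where $[\cdot]$ denotes rounding to a nearest lattice point. For every vector path $F_0,S_0,F_1,\dots$, the scalar path from $D(S_0,F_0)$ passes through $D(S_1,F_1),D(S_2,F_2),\dots$ in this order. Between $D(S_k,F_k)$ and $D(S_{k+1},F_{k+1})$,

(i) it makes $(nB)^{O(1)}$ pivots;

(ii) after scaling by $1/R$, it stays within distance 2 of $S_k$ in the maximum norm;

(iii) its labels depend on $a$ only at the vertices of $S_k$.

**Proof.** Represent $(S,F)$ by $(z,\pi,j)$, where $S$ is given by (1) and $F$ is opposite $y^j$. The site is $z$, and $(\pi,j)$ is kept in the memory. The data bits are the binary digits of $a(y^0),\dots,a(y^d)$, in two's complement. They can be read because $y^i-z\in U$ is determined by $\pi$. At a reading instruction, the setting is a specified digit of the vector label of the current site.

The facet opposite $y^i$ is feasible precisely when its matrix has nonzero determinant and, in every row of the adjugate, the first nonzero entry has the sign of that determinant. Lemma 4 applies to this condition with $N=(nB)^{O(1)}$. One cycle of the machine is as follows.

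1. Replace $j$ by $-j$ modulo $d+1$.
2. For $i=0,\dots,d$, compute into a spare bit whether the facet opposite $y^i$ is feasible. If it is, add $i$ to $j$ modulo $d+1$. Repeat the computation to clear the bit.
3. Replace $(z,\pi,j)$ by the representation of the same facet in the adjacent simplex.

Suppose the feasible facets have indices $j$ and $j'$. Steps 1 and 2 replace $j$ by $-j+j+j'=j'$. Step 3 is an involution which commutes with translations, so it permutes the pairs $(\pi,j)$. It changes $z$ by $0$ or by some $\pm e^i$. One cycle therefore takes $(S_k,F_k)$ to $(S_{k+1},F_{k+1})$.

The cycle has $(nB)^{O(1)}$ instructions and the memory has $O(n\log(nB))$ bits. The machine thus has size $P=(nB)^{O(1)}$. Apply Theorem 1 with $R=R_0$, and let $D(S,F)$ be the facet of the state representing $(S,F)$ at the start of a cycle. Every instruction of the cycle is executed at a vertex of $S_k$, which gives (ii) and (iii). Part (i) follows from (2), and the computability of $\Phi$ from (N1). #

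**Note.** The vector labels are arbitrary. The theorem therefore covers Merrill's algorithm on $R^n\times[0,1]$, including its use for point-to-set maps, once the selected values have been rounded to a common fixed precision.

## 6. THE ANALYSIS WHEN THE HOMOTOPY IS SMOOTH

We now show that for a smooth homotopy the polynomial factor can be replaced by $1+o(1)$, and that the label of $v$ can be taken from the function value at $v$ itself. Let $d=n+1$ and let $H:R^d\to R^n$ be continuous.

**Definition 2.** Let $\kappa\ge d$. A curve $\gamma:[0,L]\to H^{-1}(0)$, smooth and parametrized by arc length, is *$\kappa$-regular* if $1/\kappa\le L\le\kappa$ and the following hold within distance $1/\kappa$ of $\gamma$:

(i) $H$ is $C^3$, and its first three derivatives have norm at most $\kappa$;

(ii) all $n$ singular values of $DH$ are at least $1/\kappa$.

A chain $S_0,\dots,S_N$ of $\varepsilon K$ *follows $\gamma$ within $\eta$* if there are parameters $0=\tau_0\le\dots\le\tau_N=L$, with gaps at most $\eta$, such that $S_j$ lies within $\eta$ of $\gamma(\tau_j)$. Put
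$$I(\gamma)=\int_0^L\|\gamma'(\tau)\|\,d\tau .$$

We write $O^*(x)$ for a quantity of norm at most $\kappa^{O(1)}x$. By the implicit function theorem, a $\kappa$-regular curve extends by $1/(2\kappa)$ beyond each end. Differentiating $H(\gamma)=0$ and $|\gamma'|=1$ shows that $\gamma''$ and $\gamma'''$ are $O^*(1)$.

**Lemma 5.** A chain of $\varepsilon K$ which follows a $\kappa$-regular curve within $\eta\le1$ has at least $(I(\gamma)-O^*(\sqrt\eta))/\varepsilon$ steps.

**Proof.** Divide the chain into $O^*(\eta^{-1/2})$ pieces, on each of which the parameter increases by at most $2\sqrt\eta$. Let $x,y$ be interior points of the first and last simplices of a piece. Since $\gamma''=O^*(1)$, the number $\|x-y\|$ differs by $O^*(\eta)$ from the integral of $\|\gamma'\|$ over the piece. The piece crosses at least $\|x-y\|/\varepsilon-d^2$ walls. Also $\varepsilon\le2\eta$, since a simplex fits in a ball of radius $\eta$. Summation gives the result. #

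The bound applies in particular to the vector path, which approaches a regular zero curve as $\varepsilon\to0$ [1].

To attain it we need a reversible way of moving along $\gamma$. Let $q\ge\kappa^{C_1}$ be an integer, where $C_1$ is a large constant, and let $s=1/q$. Let $s^7\le h\le2s^7$ and $\delta=q^4h$. Fix numbers $\theta_0,\theta_1,\dots\in[0,1)$.

Let $x^0$ be a point of $hZ^d$ nearest $\gamma(0)$, and let $u^0$ be an integer vector nearest $s\gamma'(0)/h$. Given $x^k$ and $u^k$, form the integer vectors
$$Y^0=\lfloor q^5H(x^k)+\theta_k\mathbf 1\rfloor,\qquad Y^j=\lfloor q^5H(x^k+\delta e^j)+\theta_k\mathbf 1\rfloor\quad(j=1,\dots,d).\tag{5}$$
Let $Y$ be the matrix with columns $Y^j-Y^0$, and let $Y^+=Y^T(YY^T)^{-1}$. Set
$$G^k=\lfloor q^4Y^+Y^0\rfloor,\qquad u^{k+1}=u^k-2G^k,\qquad x^{k+1}=x^k+hu^{k+1}.\tag{6}$$
If $Y$ has rank less than $n$, take $G^k=0$. The vector $hG^k$ is an approximate Newton correction. Thus (6) reflects $x^{k-1}$ through a point close to the projection of $x^k$ on $\gamma$.

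**Lemma 6.** For any choice of the $\theta_k$ there are parameters $\tau_k$, with $\tau_0=O^*(s^2)$, such that
$$x^k=\gamma(\tau_k)+O^*(s^2),\qquad s/2\le\tau_k-\tau_{k-1}\le2s,$$
up to and including the first $k$ for which $\tau_k\ge L$.

**Proof.** Put $x^{-1}=x^0-hu^0$. We shall write $x^j=\gamma(\tau_j)+y^j$, with $y^j$ orthogonal to $T^j=\gamma'(\tau_j)$. Put $a_j=\tau_j-\tau_{j-1}$ for $j\ge0$, and $a_{-1}=a_0$. Projecting $x^{-1}$ and $x^0$ on $\gamma$ near the parameters $-s$ and $0$ gives $y^{-1},y^0=O^*(s^2)$ and $a_0=s+O^*(s^2)$.

Assume that $\tau_k<L$ and that
$$|y^j|\le s^{3/2},\qquad s/2\le a_j\le2s\qquad(j\le k).\tag{7}$$
Then $k=O^*(1/s)$. The constants below do not depend on $k$.

Let $J=DH(\gamma(\tau_k))$. From (5),
$$s^5Y^0=Jy^k+O^*(s^3),\qquad s^5Y/\delta=J+O^*(s^{3/2}).$$
Since $J^+=O^*(1)$ and $J^+Jy^k=y^k$, it follows that $hG^k=y^k+O^*(s^3)$. Hence (6) gives
$$x^{k+1}+x^{k-1}=2\gamma(\tau_k)+O^*(s^3).\tag{8}$$

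In particular $x^{k+1}$ is within $2s^{3/2}$ of $\gamma(\tau_k+a_k)$. Let $\tau_{k+1}$ minimize $|x^{k+1}-\gamma(\tau)|$ over $|\tau-\tau_k|\le3s$. Then $|y^{k+1}|\le2s^{3/2}$ and $a_{k+1}=a_k+O(s^{3/2})$. The minimum is therefore interior, and $y^{k+1}\perp T^{k+1}$. Taylor's formula turns (8) into
$$(a_{k+1}-a_k)T^k+\tfrac12(a_{k+1}^2+a_k^2)\gamma''(\tau_k)+y^{k+1}+y^{k-1}=O^*(s^3).\tag{9}$$
Take the inner product with $T^k$. Since $\gamma''(\tau_k)\perp T^k$ and $T^{k\pm1}-T^k=O^*(s)$, we obtain
$$a_{k+1}-a_k=O^*(s^{5/2}).\tag{10}$$
The same estimate holds at the earlier indices.

Now define $w^j=y^j+\frac12a_j^2\gamma''(\tau_j)$, which is orthogonal to $T^j$. By (9) and (10),
$$w^{k+1}+w^{k-1}=-(a_{k+1}-a_k)T^k+O^*(s^3).$$
Project on the orthogonal complement of $T^k$. The projection does not lengthen $w^{k-1}$. It multiplies the length of $w^{k+1}$ by at least $1-O^*(s^2)$, because $w^{k+1}\perp T^{k+1}$. As $w^{k+1}=O(s^{3/2})$, we conclude that
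$$|w^{k+1}|\le|w^{k-1}|+O^*(s^3).\tag{11}$$

Summing (10) and (11) over $O^*(1/s)$ indices gives $a_{k+1}=s+O^*(s^{3/2})$ and $w^{k+1}=O^*(s^2)$. Thus $y^{k+1}=O^*(s^2)$. For $C_1$ large this proves (7) at $k+1$, and with it the lemma. #

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. For each $n\ge2$ and $0<\varepsilon\le(n+1)^{-C}$ there is a random rule $\Phi$ with values in $\{1,\dots,n+1\}$, whose distribution depends only on $n$ and $\varepsilon$. Label the vertices of $\varepsilon K$ by
$$\ell(v)=\Phi(v,H(v)).$$

(i) Every complete facet either has a vertex at which $|H|\le\varepsilon^c$, or contains a zero of each component of $H$.

(ii) Let $\gamma$ be $\kappa$-regular, with $\varepsilon\le\kappa^{-C}$. There is a starting facet, determined by $\gamma(0)$ and $\gamma'(0)$, such that with probability at least $1-\varepsilon^c$ an initial part of the scalar path follows $\gamma$ within $\varepsilon^c$ in at most
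$$(I(\gamma)+\varepsilon^c)/\varepsilon$$
pivots. This part can be generated with one evaluation of $H$ and, on average, $O(n)$ arithmetic operations per pivot, counting square roots and roundings as operations.

(iii) Under the hypotheses of (ii), every chain of $\varepsilon K$ which follows $\gamma$ within $\varepsilon^c$ has at least $(I(\gamma)-\varepsilon^{c/3})/\varepsilon$ steps.

**Proof.** Let $q=\lceil\varepsilon^{-2c}\rceil$, so that $\sqrt s\le\varepsilon^c$. We shall choose $c$ small and then $C$ large. In particular $q\ge d$.

*The machine.* At the start of cycle $k$ the site is $x^k/h$. The memory holds $k$ modulo $q^2$, the vector $u=u^k$ modulo $2q^7+1$ with entries represented in $[-q^7,q^7]$, and working space. The data are the lowest $O(\log q)$ binary digits of the integers in (5), in two's complement. These determine the integers whenever $|H|\le1$ at the points concerned. Reading a digit takes at most $q^4$ moves along a coordinate axis, and as many back.

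The vector $\xi=Y^+Y^0$ is determined by the system $\xi+Y^T\mu=0$, $Y\xi=Y^0$, of order $2n+1$. By Cramer's rule, Lemma 4 applies to every digit of $G^k$, with $N=(d\log q)^{O(1)}$. A cycle is as follows.

1. For each digit of $G^k$, compute it into a spare bit, subtract from $u$ its contribution to $2G^k$, and compute it again to clear the bit. The data do not depend on $u$.
2. For $j=1,\dots,q^7$, move by the indicator vector of $\{i:u_i\ge j\}$, and then by the negative of the indicator vector of $\{i:u_i\le-j\}$.
3. Increase $k$ by one.

The moves in step 2 sum to $u$. Each changes $x_i-x_{i'}$ either not at all or in the direction of $u_i-u_{i'}$. Their norms $\|\cdot\|$ therefore sum to $\|u\|$.

The machine has size $P=q^{O(1)}$, which we take to exceed the number of instructions. For $c$ small, the integer $R_0$ of Theorem 1 is at most $s^7/\varepsilon$. Choose a multiple $R$ of $R_0$ such that $h=R\varepsilon$ lies in $[s^7,2s^7]$, and scale the labeling of Theorem 1 by $\varepsilon$.

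*The rule.* Choose $\theta_0,\dots,\theta_{q^2-1}$ independently and uniformly in $[0,1)$. Define $\Phi(v,y)$ by the first of the following cases which applies.

(a) If $|y|>\sqrt s$, the label is the least $i$ with $y_i<0$, or $n+1$ if there is none.

(b) If $v$ is the control vertex of a reading instruction, its memory specifies $k$, a component $i$, and a binary position. The label is 1 plus that digit of $\lfloor q^5y_i+\theta_k\rfloor$.

(c) Other control vertices have the label 1. All remaining vertices are labeled as in Theorem 1.

If case (a) applies at every vertex of a complete facet, then $H_i$ is negative at the vertex labeled $i$ and nonnegative at the vertex labeled $n+1$. This proves (i).

*Consistency of the readings.* Different reads use $H$ at different control vertices, so we must show that they agree. Consider the sequence defined by (5) and (6). By Lemma 6 it passes $\gamma(L)$ within $O^*(1/s)\le q^2$ cycles, and $|u^k|\le3q^6$ throughout.

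The point $x^k$ depends only on $\theta_0,\dots,\theta_{k-1}$. A control vertex is within $\sqrt d\,h$ of its site, so the values of $q^5H$ at the two points differ by $O^*(s^2)$. All readings in cycle $k$ therefore agree with (5), unless one of the $n(d+1)$ numbers being rounded is within $O^*(s^2)$ of an integer. This has conditional probability $O^*(s^2)$.

Thus, with probability $1-O^*(s)$, all readings in all cycles agree with (5). In that event the path given by cases (b) and (c) carries out (6) exactly. During cycle $k$ it stays within $O^*(s)$ of $\gamma(\tau_k)$. Hence $|H|\le\sqrt s$ at all its vertices, and case (a) does not alter it. Stopping at the first $\tau_k\ge L$, we obtain a chain which follows $\gamma$ within $O^*(s)$.

*The count.* Apply (2) to one cycle. The terms $R/P$ sum to at most $h/\varepsilon$. The reads contribute $(d\log q)^{O(1)}\delta/\varepsilon=O^*(s^2)/\varepsilon$. By Lemma 6, step 2 contributes
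$$R\|u^{k+1}\|=\frac{\|x^{k+1}-x^k\|}{\varepsilon}\le\frac1\varepsilon\Big(\int_{\tau_k}^{\tau_{k+1}}\|\gamma'\|\,d\tau+O^*(s^2)\Big).$$
The total over all cycles is at most $(I(\gamma)+O^*(s))/\varepsilon$. For $C$ large, each $O^*(s)$ above is at most $\sqrt s\le\varepsilon^c$.

Part (iii) follows from Lemma 5. Since $I(\gamma)\ge L\ge1/\kappa$, it also shows that the path has at least $\varepsilon^{-1/2}$ pivots. At most $Pq^2$ wires are traversed, so by (N2) the work is $O(n)$ per pivot plus $q^{O(1)}$ in all. For $c$ small the last term is at most $\varepsilon^{-1/2}$. This completes the proof of (ii). #

For the homotopy studied in [6], the additional coordinate can be kept in the memory.

**Corollary.** Let $n\ge3$ and $0<\varepsilon\le(n+1)^{-C}$, with suitable absolute constants $c,C$. There is a random rule $\ell(v)=\Phi(v,f(v))\in\{1,\dots,n+1\}$ on the triangulation $\varepsilon K$ of $R^n$, depending only on $n$ and $\varepsilon$, which assigns the label $n+1$ only where $|f(v)|\le\varepsilon^c$ and has the following property.

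Suppose $H(x,t)=tf(x)+(1-t)x$ has a $\kappa$-regular zero curve $(x(\tau),t(\tau))$ from $(0,0)$ to $(x^*,1)$, with $|f(0)|\ge1/\kappa$ and $\varepsilon\le\kappa^{-C}$. Start from a facet determined by the initial tangent, and pivot through facets labeled $1,\dots,n$. With probability at least $1-\varepsilon^c$, the path stays within $\varepsilon^c$ of the curve $x(\tau)$ and reaches a simplex carrying all $n+1$ labels in at most
$$\frac1\varepsilon\Big(\int_0^L\|x'(\tau)\|\,d\tau+\varepsilon^c\Big)$$
pivots.

**Proof.** Use the preceding machine, with the last coordinate of the site stored in $O(\log q)$ bits of memory. Its moves project to moves of the required form in $R^n$, so Theorem 1 applies with $d=n$. A control vertex $v$ determines the stored value $t$, and $H(v,t)$ is computed from $v$, $t$ and $f(v)$.

Replace case (a) by the assignment of the label $n+1$ when $|f(v)|\le\sqrt s$. Since $f(x)=x+\partial H/\partial t$ and $|f(0)|\ge1/\kappa$, this label does not occur on the starting facet. Until it is met, the proof of Theorem 3 applies, with moves measured in $R^n$. It is met no later than the end of the last cycle, where $f=H(\cdot,1)=O^*(s)$. #

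## 7. GEOMETRIC ILLUSTRATION AND REMARKS

The switch is easily visualized when $d=3$. Its control vertex is $v=(0,1,1)$, and the origin has label 3. Four tetrahedra surround the edge from $0$ to $v$. Each of their facets opposite $v$ consists of the origin and the two vertices shown below.

| Facet | Vertex labeled 1 | Vertex labeled 2 |
|---|---|---|
| input 0 | $(1,1,1)$ | $(0,0,1)$ |
| output 0 | $(-1,0,0)$ | $(0,0,1)$ |
| input 1 | $(-1,0,0)$ | $(0,1,0)$ |
| output 1 | $(1,1,1)$ | $(0,1,0)$ |

Suppose the path arrives by input 0. If $\ell(v)=1$, it drops $(1,1,1)$, takes in $(-1,0,0)$, and leaves by output 0. If $\ell(v)=2$, it drops $(0,0,1)$, takes in $(0,1,0)$, and leaves by output 1. The function steers the path only at vertices of this kind.

Some limitations should be stated. The exponents in the polynomial bounds are large and have not been optimized. The labelings have many complete facets besides those on the desired path, so the prescribed start is essential. In Theorem 3 the comparison is made at equal grid size, and the scalar path is guaranteed only to lie within $\varepsilon^c$ of the curve, whereas the vector path lies within a multiple of $\varepsilon$. Theorem 2 recovers the vector path itself, at the price of a polynomial factor. Finally, the results concern the rules constructed here and give no bound for the particular rule of [6].
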